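# Personalized Federated Learning with Optimal Positive Transferability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized federated learning can raise average accuracy while leaving some clients with worse models than they would have trained alone. The positive transferability ratio (PTR) is the fraction of clients that escape this negative transfer. Existing methods improve it empirically. This paper asks how much accuracy is attainable when a high PTR must be guaranteed under arbitrary heterogeneity.

We answer the question for every dominated learning problem with bounded loss, every local learner and every number $K\ge2$ of clients. The optimal trade-off is given by a convex program over a *single* client, up to an additive error $\eta$ in accuracy and a factor $O(\log(1/\eta))$ in the number of harmed clients. The constants are universal. Solving the program yields sharp laws. With $m$ clusters and $2m$ examples per client, the threshold for gaining from collaboration is $\sqrt K$ harmed clients. With one example fewer, it can be linear in $K$. For an interval of Gaussian means it is $K^{1-\Theta(1/\log\log K)}$. Finally, matching FedAvg on identical scalar Gaussian clients costs $(\sqrt{2/\pi}+o(1))K^{3/4}(\log K)^{1/4}$ harmed clients in the worst case, and this is attained.

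**KEYWORDS:** federated learning, personalization, negative transfer

## 1 INTRODUCTION

In federated learning [19], clients cooperate because each has too little data to learn well alone. Cooperation does not always pay for the individual. Wu, Bao, Ainsworth and He [25] observed that personalized methods with good average accuracy still leave some clients below local training. They introduced the PTR to measure this, and proposed FEDORA, which reaches a PTR between 0.90 and 1 on their benchmarks. Their theorems concern convergence and generalization, and do not bound the PTR.

Their work leads to two questions. *Q1: How many clients must an algorithm be prepared to harm in order to gain from collaboration? Q2: Given a limit on that number, what is the best attainable accuracy, and which algorithm attains it?*

Both answers depend on how many clients can *hide*. An algorithm that gains on a population $G$ changes the local models in a way that suits $G$. Clients for whom the change is bad are harmed, unless there are enough of them to be noticed. We call the largest expected number that can be harmed unnoticed the *exposure* of the change. We prove that exposure is the only obstacle. No federated algorithm does substantially better than a single-client rule with small exposure. Conversely, every such rule can be deployed safely by a federated negative-transfer certification (**FENCE**) step, in which each client sends one number.

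| Goal | Worst-case number of harmed clients | Theorem |
|---|---|---|
| Gain on $m$ clusters, $n\ge 2m$ examples per client | threshold $\sqrt K$ | 5.1 |
| Gain on $m$ Bernoulli clusters, $n<2m$ | $\Omega(K)$ | 5.1 |
| Gain on an interval of Gaussian means | threshold $K^{1-\Theta(1/\log\log K)}$ | 5.2 |
| Match FedAvg on identical scalar Gaussian clients | $\sim\sqrt{2/\pi}\,K^{3/4}(\log K)^{1/4}$ | 5.3 |
| The same, counting clients harmed in expectation | $\sim\sqrt{K\log K}/\sinh(1/2)$ | 5.4 |

**Table 1: The price of collaboration.**

The paper makes three contributions.

- It characterizes the optimal trade-off between accuracy and PTR, without assuming convexity, smoothness or task similarity (Theorem 4.2).
- It gives one algorithm that competes with this trade-off on all populations at once, at a cost determined by metric entropy (Theorem 4.5).
- It evaluates the trade-off in classification and mean estimation (Table 1).

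Section 2 covers earlier work and Section 3 sets up the problem. Section 4 gives the general theory, Section 5 applies it, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Negative transfer on individual clients is documented and reduced empirically in [20, 25]. Cho et al. [6] maximize the fraction of clients satisfied by one global model, and analyze mean estimation with two or three clients. Donahue and Kleinberg [7] study participation when the heterogeneity follows a known prior. Jiang and Vidyashankar [16] infer each client's gain from an audit sample, for a prescribed borrowing weight.

Minimax and adaptation theory [4, 5, 9] determines error rates up to constant or logarithmic factors. Such rates do not decide whether a client beats its own local model. We know of no earlier characterization of the optimal PTR.

### 2.2 Compound Decisions and Testing

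Our setting is a compound decision problem [23]. Shrinkage is known to harm some coordinates [22]. Restricted Bayes rules limit the size of that harm [10, 15, 18], whereas we limit the number of clients affected. Reductions to single-coordinate rules are known for unconstrained average risk [13].

Several of our tools are borrowed. The Hellinger modulus governs the estimation of linear functionals [8, 17], also for deterministic parameters [21]. Our certificate is a Le Cam–Birgé test against a convex set [1], and can be read as an e-variable [14]. The value $2m$ is the determinedness threshold for grouped mixtures [24]. We also use moment comparison for Gaussian mixtures [12, 26] and a change of measure in the spirit of [3]. The main new step is Lemma 4.4, which reduces an arbitrary $K$-client algorithm to a single-client rule while preserving its worst-case harm multiplicatively.

## 3 PRELIMINARIES

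### 3.1 Notation

A client has a *type* $\theta\in\Theta$. Its whole data set $Z$ has density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. A model $a\in\mathcal A$ has population error $L(\theta,a)\in[0,1]$. The local learner is a map $\ell$ from data sets to models, with any random seed included in $Z$. Spaces are standard Borel and maps are jointly measurable. Types may encode different sample sizes. The setting covers all distributions on any countable example space.

A *population* $F$ is a distribution on $\Theta$, and $[\theta]$ is the point mass at $\theta$. We write
$$f_F=\int p_\theta\,F(d\theta),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu,\qquad H(F,G)=H(f_F,f_G).$$

### 3.2 Problem Definition

**Definition 3.1. *(Federated Algorithm)*** There are $K\ge2$ clients with types $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ and independent data $Z_k\sim p_{\theta_k}$. An algorithm $A$ is any randomized map from $(Z_1,\dots,Z_K)$ to models $(a_1,\dots,a_K)$. Its error on a population $G$ is $\mathrm{Err}(A,G)=\mathbb E\,\frac1K\sum_kL(\theta_k,a_k)$, with the types drawn i.i.d. from $G$.

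**Definition 3.2. *(Harm)*** Client $k$ is *harmed* if $L(\theta_k,a_k)>L(\theta_k,\ell(Z_k))$. Let
$$N(A)=\sup_{\boldsymbol\theta\in\Theta^K}\mathbb E_{\boldsymbol\theta}\,\#\{k: k\text{ is harmed}\}.$$

Thus $1-N(A)/K$ is the worst-case expectation of the PTR of [25, Definition 3.3], with accuracy measured on the true distribution.

**Definition 3.3. *(Optimal Trade-off)*** For a harm budget $b\ge0$, let
$$\mathcal R_K(G,b)=\inf\{\mathrm{Err}(A,G):N(A)\le b\}.$$

The algorithm may be tuned to $G$, but its guarantee must hold for every configuration of clients.

### 3.3 Challenges

Definition 3.3 allows unlimited communication and computation. An algorithm may treat clients asymmetrically and react to rare patterns in their data. Moreover, the harm probability $b/K$ of interest tends to zero. Comparing two populations in total variation introduces an additive error far larger than $b/K$, so a multiplicative comparison is needed. It must hold for all hard-to-detect populations simultaneously.

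## 4 FEDERATED NEGATIVE-TRANSFER CERTIFICATION

### 4.1 Objective Function

A *rule* $\delta$ is a randomized map from one data set to a model. For a client of type $\theta$, let $R(\theta,\delta)$ be its expected error and $\nu(\theta,\delta)$ its probability of being harmed. Averages over $\theta\sim F$ are written $R(F,\delta)$ and $\nu(F,\delta)$.

**Definition 4.1. *(Exposure)*** Let $\mathcal B_K(G)=\{F:H^2(F,G)\le1/K\}$. The exposure of $\delta$ at $G$ is
$$\mathcal E_K(\delta,G)=K\sup_{F\in\mathcal B_K(G)}\nu(F,\delta).$$

The objective is
$$\mathcal V_K(G,b)=\inf\{R(G,\delta):\mathcal E_K(\delta,G)\le b\}.\tag{1}$$
Both $R$ and $\nu$ are linear in the randomized rule, so Eq. (1) is a convex program. Our main result is that it determines the optimal trade-off.

**Theorem 4.2.** *For every learning problem as in Section 3.1, every population $G$, and all $K\ge2$, $b\ge0$ and $\lambda\ge1$,*
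$$\mathcal V_K(G,28\lambda b)-e^{-\lambda}\;\le\;\mathcal R_K(G,b)\;\le\;\mathcal V_K\Big(G,\frac b{18\lambda}\Big)+e^{-\lambda}.$$

**Remark.** Taking $\lambda=10\log K$ determines the error to within $K^{-10}$ and the budget to within a factor $O(\log K)$. The proof also applies when the indicator of harm is replaced by any $[0,1]$-valued function of $(\theta,Z,a)$ that vanishes at $a=\ell(Z)$. One may therefore count only losses above a margin, or add up their sizes.

### 4.2 Model Training

*4.2.1 From a Rule to an Algorithm.* Algorithm 1 uses a positive score function $u$. A client adopts $\delta$ only when the scores of the *other* clients allow it.

**Algorithm 1** FENCE

**Input:** a rule $\delta$, a score $u$, a level $\lambda$.
1. Each client $k$ uploads $\log u(Z_k)$.
2. The server broadcasts the sum.
3. Client $k$ outputs $\delta(Z_k)$ if $\sum_{j\ne k}\log u(Z_j)\ge-\lambda$, and $\ell(Z_k)$ otherwise.

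**Lemma 4.3.** *For every $\delta$, $G$ and $\lambda\ge1$, there is a score $u$ for which Algorithm 1 satisfies $N(A)\le18\lambda\,\mathcal E_K(\delta,G)$ and $\mathrm{Err}(A,G)\le R(G,\delta)+e^{-\lambda}$.*

*4.2.2 From an Algorithm to a Rule.* A single client can imitate any algorithm by simulating its peers from $G$. The resulting rule can have large exposure, because some simulated data would be very unlikely under a nearby population. We show that one small set of simulations can be discarded to repair this for all nearby populations.

**Lemma 4.4.** *For every $A$, $G$ and $\lambda\ge1$, there is a rule $\delta$ with $\mathcal E_K(\delta,G)\le28\lambda N(A)$ and $R(G,\delta)\le\mathrm{Err}(A,G)+e^{-\lambda}$.*

Lemmas 4.3 and 4.4 give the upper and lower bounds of Theorem 4.2, respectively.

### 4.3 Generalization to Unknown Populations

Let $\mathcal N$ be a finite set of densities such that every $f_F$ is within total variation distance $K^{-3}$ of some member. Put $D=\log(K|\mathcal N|)$.

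**Algorithm 2** Adaptive FENCE

**Input:** a budget $b$.
1. Split the clients uniformly at random into groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Run Steps 2–4 for each group.
2. Let $\hat f$ maximize the group's likelihood over $\mathcal N$. Set $\mathcal C=\{F:H^2(f_F,\hat f)\le6D/K\}$.
3. Pick $\hat G\in\mathcal C$. Choose $\hat\delta$ to minimize $R(\hat G,\delta)$, to within $1/K$, subject to $K\nu(F,\delta)\le b/2$ for all $F\in\mathcal C$. If $\mathcal C$ is empty, take $\hat\delta=\ell$.
4. The clients of the other group use $\hat\delta$.

**Theorem 4.5.** *Algorithm 2 satisfies $N(A)\le b+8$. For every $G$,*
$$\mathrm{Err}(A,G)\le\mathcal V_K\Big(G,\frac b{48D}\Big)+2\alpha_K(G)+\frac5K,$$
*where $\alpha_K(G)=\sup_\delta\sup_{F:\,H^2(F,G)\le24D/K}|R(F,\delta)-R(G,\delta)|$.*

The term $\alpha_K$ measures how well the data identify the errors of rules. The harm guarantee does not depend on it.

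### 4.4 Discussion

The first consequence is a general barrier at $\sqrt K$.

**Corollary 4.6.** *Suppose $\chi^2(p_\theta\|f_G)\le\chi$ for all $\theta$, where $\chi\ge1$. For every $A$ and $\lambda\ge1$, some rule $\delta$ satisfies*
$$R(G,\delta)\le\mathrm{Err}(A,G)+e^{-\lambda},\qquad\sup_\theta\nu(\theta,\delta)\le28\lambda N(A)\sqrt{\chi/K}.$$

An algorithm with $N(A)=o(\sqrt K)$ is thus matched by a rule that uses no communication and almost never harms any type.

To compute limits, we fix the problem and let $K\to\infty$.

**Assumption 1 (Regularity).** *$\Theta$ and $\mathcal A$ are compact metric spaces, $L$ is continuous, and $\theta\mapsto p_\theta$ is continuous in $L^1(\mu)$.*

For $S\subset\Theta$, let $\mathcal A_S(z)=\{a:L(\theta,a)\le L(\theta,\ell(z))\text{ for all }\theta\in S\}$ be the set of models that harm no type in $S$. Define
$$\rho(G,S)=\int\min_{a\in\mathcal A_S(z)}\Big\{\int L(\theta,a)p_\theta(z)\,G(d\theta)\Big\}\mu(dz).$$
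This is the error of choosing the best such model under the posterior. It does not change when $S$ is replaced by its closure. Let $\omega_K(U)=K\sup_{F\in\mathcal B_K(G)}F(U)$ be the number of clients that can hide in $U$.

**Lemma 4.7.** *Let Assumption 1 hold and let $b_K>0$.*

1. *Suppose that each $\theta\in S$ has $p_\theta>0$ everywhere, and $\omega_K(U)/b_K\to\infty$ for every neighborhood $U$ of $\theta$. Then $\liminf\mathcal R_K(G,b_K)\ge\rho(G,S)$.*
2. *If $U$ is open and $\omega_K(\Theta\setminus U)/b_K\to0$, then $\limsup\mathcal R_K(G,b_K)\le\rho(G,U)$.*

*Both statements also hold for $\mathcal V_K$.*

## 5 CASE STUDIES

### 5.1 Setup

*5.1.1 Classification.* The sets $\mathcal X$ and $\mathcal Y$ are finite, and $\Theta$ consists of all distributions on $\mathcal X\times\mathcal Y$. Each client has $n$ i.i.d. examples. The set $\mathcal A$ of classifiers and the local learner are arbitrary, and $L$ is the error rate.

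*5.1.2 Mean Estimation.* Here $\Theta=\mathcal A$ is the closed ball of radius $M$ in $\mathbb R^d$, $Z\sim\mathcal N(\theta,I_d)$ and $L=|a-\theta|^2/(4M^2)$. The local learner projects $Z$ onto the ball.

### 5.2 Results

We say that a budget sequence gives *no gain* if $\mathcal R_K(G,b_K)\to R(G,\ell)$.

**Theorem 5.1.** *In classification:*

- *(a) If $f_G>0$ everywhere, then every $b_K=o(\sqrt K)$ gives no gain.*
- *(b) Let $G$ have $m$ atoms, each a distribution with full support under which distinct classifiers have distinct errors. If $n\ge2m$ and $\sqrt K\ll b_K\ll K$, then $\mathcal R_K(G,b_K)\to\rho(G,\operatorname{supp}G)$.*
- *(c) Every $b_K=o(K)$ gives no gain if $\operatorname{supp}G$ has nonempty interior in $\Theta$. The same holds if $|\mathcal X|=1$, $|\mathcal Y|=2$, $G$ has $m$ atoms with full support, and $n<2m$.*

For example, take $m$ Bernoulli clusters with means in $(1/2,1)$, and majority vote as the local learner. With $n\ge2m$, any budget $b_K\gg\sqrt K$ attains the Bayes error in the limit. With $n=2m-1$, any fixed improvement on majority vote keeps the worst-case PTR bounded away from one.

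**Theorem 5.2.** *In mean estimation, let $q_K=\log K/\log\log K$.*

- *(a) For every $G$, every $b_K=o(\sqrt K)$ gives no gain.*
- *(b) Let $b_K=o(K)$. Then $\mathcal R_K(G,b_K)\to\rho(G,\operatorname{supp}G)$ if $G$ has finite support and $b_K\gg\sqrt K$. The same limit holds for every $G$ if $\log(K/b_K)=o(q_K)$.*
- *(c) Let $d=1$ and $B<M$. Let $G$ be supported on $[-B,B]$, with a density bounded away from zero there. For $t>0$,*
$$\mathcal R_K(G,Ke^{-tq_K})\to\rho\big(G,[-B_t,B_t]\big),\qquad B_t=\min\{M,B\cosh t\}.$$

The limiting rule in (c) is explicit. A local estimate $x\in[-B_t,B_t]$ is kept. If $x>B_t$, it is replaced by the point of $[2B_t-x,x]$ nearest to the posterior mean, and symmetrically for $x<-B_t$. A gain is possible exactly when $t<\operatorname{arccosh}(M/B)$. In particular, a budget of $K^{0.99}$ gives no gain.

Knowledge of $G$ matters little here. In Theorems 5.1(b) and 5.2, Algorithm 2 with budget $48Db_K$ has limiting error at most the stated value. One can take $D=O(\log K)$ and $D=O(\log^{d+1}K)$, respectively (Appendix A.7).

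### 5.3 Analysis

We now require the full benefit of pooling. Let $\Theta=\mathcal A=\mathbb R^d$, $Z\sim\mathcal N(\theta,I_d)$, $L=|a-\theta|^2$ and $\ell(z)=z$. Call a sequence of algorithms *efficient* if
$$\sup_\theta\mathrm{Err}(A_K,[\theta])\le(1+o(1))\,d/K,$$
which is the error of FedAvg on identical clients. The next two theorems have direct proofs that give sharp constants.

*5.3.1 The Price of Matching FedAvg.*

**Theorem 5.3.** *For $d=1$, every efficient sequence satisfies*
$$N(A_K)\ge\big(\sqrt{2/\pi}-o(1)\big)K^{3/4}(\log K)^{1/4},$$
*and some efficient sequence attains this bound asymptotically.*

*5.3.2 Incentives to Participate.* A client deciding whether to join may care only about its expected error. Let $\bar N(A)=\sup_{\boldsymbol\theta}\#\{k:\mathbb E_{\boldsymbol\theta}|a_k-\theta_k|^2>d\}$. Let $\chi_d=\mathbb Ee^{\langle U,U'\rangle}-1$, where $U,U'$ are independent and uniform on the sphere of radius $\sqrt d$. In particular, $\chi_1=2\sinh^2(1/2)$.

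**Theorem 5.4.** *For each fixed $d\ge1$, every efficient sequence satisfies*
$$\bar N(A_K)\ge(1-o(1))\sqrt{2K\log K/\chi_d}.$$
*Conversely, some efficient sequence gives expected error strictly below $d$ to all but $(1+o(1))\sqrt{2K\log K/\chi_d}$ clients, uniformly in $\boldsymbol\theta$.*

## 6 CONCLUSION

The trade-off between accuracy and positive transferability is governed by the exposure of single-client rules. This gives limits for all algorithms, a matching method, and sharp laws for standard client populations.

The results are statistical, and we do not claim that Eq. (1) is tractable for large models. The limits in Section 5 fix the local problem as $K$ grows, and the barriers weaken with dimension, as $\chi_d$ shows. We do not know whether the factor $D$ in Theorem 4.5 is necessary.

## A APPENDIX

We use the following minimax theorem [11]. Let $X$ be compact and convex, and let $Y$ be convex. If $\Phi:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_y\Phi=\sup_y\min_x\Phi$.

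Convexity of $H^2$ shows that $\mathcal B_K(G)$ is convex and that $H^2((1-t)G+tF,G)\le tH^2(F,G)$. Choosing $1/t=\max\{1,KH^2(F,G)\}$ gives, for every $F$,
$$K\nu(F,\delta)\le\mathcal E_K(\delta,G)\max\{1,KH^2(F,G)\}.\tag{2}$$
Since $H^2\le2$, it follows that $\nu(\theta,\delta)\le2\mathcal E_K(\delta,G)$ for all $\theta$.

### A.1 Proof of Lemma 4.3

*Proof.* Write $\mathcal E=\mathcal E_K(\delta,G)$, $B=16\lambda\mathcal E$ and $\mathcal Q=\{F:K\nu(F,\delta)\ge B\}$. If $\mathcal E=0$ or $\mathcal Q$ is empty, take $u\equiv1$. All clients then use $\delta$, and $N(A)\le B$.

Otherwise put $\epsilon=4\lambda/K$. By Eq. (2), $H^2(F,G)\ge4\epsilon$ on the convex set $\mathcal Q$. In particular, $\epsilon\le1/2$.

*The score.* On the weak-* compact set $\{\psi\in L^\infty(\mu):\epsilon\le\psi\le1/\epsilon\}$, consider
$$\Phi(\psi,F)=\int\psi f_G+\int\psi^{-1}f_F.$$
It is convex and lower semicontinuous in $\psi$, because the second integral is the supremum of $\int(2w-w^2\psi)f_F$ over bounded functions $w$.

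For fixed $F\in\mathcal Q$, let $\psi$ be $\sqrt{f_F/f_G}$ clipped to $[\epsilon,1/\epsilon]$. Pointwise,
$$\psi f_G+f_F/\psi\le2\sqrt{f_Ff_G}+\epsilon(f_F+f_G).$$
Hence $\Phi(\psi,F)\le2-H^2(F,G)+2\epsilon\le2-2\epsilon$. By the minimax theorem, a single $\psi$ satisfies $\Phi(\psi,F)\le2-2\epsilon$ for all $F\in\mathcal Q$.

Set $u=\psi^{-1}\int\psi f_G$ and $v(F)=\int uf_F$. Then $\int u^{-1}f_G=1$, so $v(G)\ge1$ by Jensen's inequality. The AM–GM inequality gives $v(F)\le(1-\epsilon)^2\le1-\epsilon$ on $\mathcal Q$.

If $K\nu(F,\delta)\ge yB$ with $y\ge1$, then $(1-1/y)G+F/y\in\mathcal Q$. Since $v$ is affine and $v(G)\ge1$,
$$v(F)\le1-y\epsilon.\tag{3}$$

*Error.* Under $G$, the product $\prod_{j\ne k}u(Z_j)^{-1}$ has mean one. So client $k$ declines $\delta$ with probability at most $e^{-\lambda}$.

*Harm.* Fix $\boldsymbol\theta$ and let $x=\sum_k\nu(\theta_k,\delta)$. Client $k$'s decision is independent of $Z_k$. The expected number of harmed clients is therefore
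$$\sum_k\nu(\theta_k,\delta)\,\mathbb P(k\text{ adopts }\delta)\le x.$$
Suppose $x>B+2\mathcal E$, and put $y=(x-2\mathcal E)/B>1$. The empirical distribution $F_k$ of the other types satisfies $K\nu(F_k,\delta)\ge yB$. Markov's inequality, AM–GM and Eq. (3) give
$$\mathbb P(k\text{ adopts }\delta)\le e^\lambda\prod_{j\ne k}v([\theta_j])\le e^\lambda v(F_k)^{K-1}\le e^{\lambda-2\lambda y}\le1/y.$$
The expected number harmed is then at most $x/y\le B+2\mathcal E$. In both cases it is at most $18\lambda\mathcal E$. □

### A.2 Proof of Lemma 4.4

*Proof.* Let $W$ consist of an index $k$ and data sets for all clients other than $k$. Let $Q_F$ be its law when $k$ is uniform and the data sets are i.i.d. from $f_F$. Let $\delta_W$ be the rule that places its input in slot $k$, runs $A$ and returns $a_k$. Then
$$\mathbb E_{Q_G}R(G,\delta_W)=\mathrm{Err}(A,G),\qquad K\,\mathbb E_{Q_F}\nu(F,\delta_W)\le N(A)\quad\text{for all }F.\tag{4}$$

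*One nearby population.* Fix $F\in\mathcal B_K(G)$. Put $p=4+\lambda\ge5$, $t=1/(2p)$ and $F_t=(1-t)G+tF$. On $\{f_G>0\}$, let $w=\sqrt{f_F/f_G}-1\ge-1$. Then
$$f_{F_t}/f_G=1+t(2w+w^2)\ge1+w/p.$$
On $[-1,\infty)$, the second derivative of $(1+w/p)^{-p}$ is at most $(1+1/p)(1-1/p)^{-p-2}\le6$. Thus $(1+w/p)^{-p}\le1-w+3w^2$. Since $\int wf_G=-H^2(F,G)/2$ and $\int w^2f_G\le H^2(F,G)$,
$$\int(f_{F_t}/f_G)^{-p}f_G\le1+4/K.$$

Hence $\Lambda=\prod_{j\ne k}(f_{F_t}/f_G)(Z_j)$ satisfies $\mathbb E_{Q_G}\Lambda^{-p}\le e^4$, and $Q_G(\Lambda<1/e)\le e^{4-p}=e^{-\lambda}$. Using $\nu(F_t,\cdot)\ge t\nu(F,\cdot)$ and Eq. (4),
$$K\,\mathbb E_{Q_G}\big[\mathbf 1_{\Lambda\ge1/e}\,\nu(F,\delta_W)\big]\le eK\,\mathbb E_{Q_{F_t}}\nu(F,\delta_W)\le\frac{eN(A)}t\le28\lambda N(A).\tag{5}$$

*All nearby populations.* Let $\Gamma$ be the set of $\gamma\in L^\infty(Q_G)$ with $0\le\gamma\le1$ and $\mathbb E_{Q_G}\gamma\ge1-e^{-\lambda}$. It is convex and weak-* compact. The function
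$$\Phi(\gamma,F)=K\,\mathbb E_{Q_G}[\gamma(W)\nu(F,\delta_W)]$$
is affine in each argument and weak-* continuous in $\gamma$. By Eq. (5) and the minimax theorem, a single $\gamma\in\Gamma$ satisfies $\Phi(\gamma,F)\le28\lambda N(A)$ for all $F\in\mathcal B_K(G)$.

Let $\delta$ draw $W\sim Q_G$, use $\delta_W$ with probability $\gamma(W)$, and use $\ell$ otherwise. The local learner harms no one, so $K\nu(F,\delta)=\Phi(\gamma,F)$. This bounds the exposure. The error bound follows from Eq. (4) and $0\le L\le1$. □

### A.3 Proof of Theorem 4.5

*Proof.* Let $F_0=G$ when the types are i.i.d. from $G$. When they are fixed, let $F_0$ be their empirical distribution. Put $f=f_{F_0}$. We first show that $\mathbb P(F_0\notin\mathcal C)\le4/K$ for each group $I$. Its size is $m\ge K/3$.

Choose $g_0\in\mathcal N$ within $K^{-3}$ of $f$, and let $J=\{f>(1+1/K)g_0\}$. Then $\int_Jf\le(K+1)K^{-3}$. So some observation lies in $J$ with probability at most $2/K$.

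For $g\in\mathcal N$, put $u_g=\mathbf 1_{J^c\cap\{g_0>0\}}\sqrt{g/g_0}$. We have
$$\mathbb E\prod_{j\in I}u_g(Z_j)\le\Big(\int u_gf\Big)^m\le e^{1/2}e^{-mH^2(f,g)/2}.$$
The first step is an equality for i.i.d. types. For fixed types it is Maclaurin's inequality, since $I$ is a uniform subset. If no observation lies in $J$ and $\hat f=g$, the product is almost surely at least one. A union bound over the $g$ with $H^2(f,g)>6D/K$ contributes at most $e^{1/2}/K$. This proves the claim.

Now fix the types, and condition on $I$ and its data. The expected number harmed outside $I$ is $\sum_{k\notin I}\nu(\theta_k,\hat\delta)\le K\nu(F_0,\hat\delta)$. This is at most $b/2$ if $F_0\in\mathcal C$, and at most $K$ always. Summing over both groups gives $N(A)\le b+8$.

Finally, if $G\in\mathcal C$, then every $F\in\mathcal C$ has $H^2(F,G)\le24D/K$. By Eq. (2), every rule with exposure at most $b/(48D)$ is feasible in Step 3. Hence
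$$R(G,\hat\delta)\le\mathcal V_K(G,b/(48D))+2\alpha_K(G)+1/K.$$
The event $G\notin\mathcal C$ adds at most $4/K$. □

### A.4 Proofs of Corollary 4.6 and Lemma 4.7

*Proof of Corollary 4.6.* Since $H^2\le\chi^2$,
$$H^2((1-t)G+t[\theta],G)\le t^2\chi^2(p_\theta\|f_G).\tag{6}$$
Taking $t=(K\chi)^{-1/2}$ gives $\mathcal E_K(\delta,G)\ge\sqrt{K/\chi}\,\nu(\theta,\delta)$. Now apply Lemma 4.4. □

*Proof of Lemma 4.7.* The hypotheses are unchanged when $b_K$ is multiplied by a constant. By Theorem 4.2 with arbitrarily large fixed $\lambda$, it suffices to treat $\mathcal V_K$.

(1) Let $\delta_K$ have exposure at most $b_K$, and let $\theta\in S$. Every neighborhood $U$ of $\theta$ satisfies $\omega_K(U)\inf_U\nu(\cdot,\delta_K)\le b_K$. So there are types $\theta'_K\to\theta$ with $\nu(\theta'_K,\delta_K)\to0$.

By Assumption 1, for each $\epsilon>0$ the event $L(\theta,\delta_K(Z))>L(\theta,\ell(Z))+\epsilon$ has vanishing probability under $Z\sim p_\theta$. Because $p_\theta>0$, the same is true under $Z\sim f_G$.

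Take a dense sequence $(\theta^i)$ in $S$, and set
$$\mathcal A^j(z)=\{a:L(\theta^i,a)\le L(\theta^i,\ell(z))+1/j\text{ for all }i\le j\}.$$
For fixed $j$, we have $\delta_K(Z)\in\mathcal A^j(Z)$ with probability tending to one. So $\liminf R(G,\delta_K)$ is at least the integral defining $\rho$, with $\mathcal A^j$ in place of $\mathcal A_S$. These compact sets decrease to $\mathcal A_S(z)$, and monotone convergence completes the proof.

(2) A measurable choice of minimizer in the definition of $\rho(G,U)$ harms no type in $U$. Its exposure is at most $\omega_K(\Theta\setminus U)$. □

In the applications, every neighborhood $U$ of a point of $\operatorname{supp}G$ has $\omega_K(U)\ge KG(U)$. Such points meet the hiding condition of part (1) whenever $b_K=o(K)$.

### A.5 Proof of Theorem 5.1

*Proof.* If a classifier disagrees with $\ell(z)$ at $x$, it is worse under the point mass at $(x,\ell(z)(x))$. So $\mathcal A_\Theta(z)=\{\ell(z)\}$ and $\rho(G,\Theta)=R(G,\ell)$. To prove no gain, it suffices to apply Lemma 4.7(1) to the dense set of types with full support.

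(a) Eq. (6) gives $\omega_K(\{\theta\})\ge c\sqrt K$ for every $\theta$.

(b) Let $\theta^1,\dots,\theta^m$ be the atoms, and let $P(\theta)=\prod_i\|\theta-\theta^i\|_2^2$. This polynomial has degree $2m\le n$, so it has a bounded unbiased estimator from one client's data. Since $\int P\,dG=0$, we get $\int P\,dF\le CH(F,G)$.

For every open $U\supset\operatorname{supp}G$, the polynomial $P$ is bounded away from zero outside $U$. Hence $\omega_K(\Theta\setminus U)=O(\sqrt K)$. As there are no ties, $\mathcal A_U=\mathcal A_{\operatorname{supp}G}$ for small $U$. Both parts of Lemma 4.7 now apply.

(c) In both cases, a polynomial of degree at most $n$ that is nonnegative on $\Theta$ and vanishes on $\operatorname{supp}G$ must vanish on $\Theta$. In the second case this is because it has $m$ double roots.

It follows that $f_G$ lies in the relative interior of the convex hull of $\{p_\theta\}$. Otherwise, a proper supporting hyperplane would give such a polynomial that is not identically zero. So for every $\theta$ we can write $f_G=(1-t)f_F+tp_\theta$ with $t>0$. Therefore $\omega_K(\{\theta\})\ge tK$. □

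### A.6 Proof of Theorem 5.2

*Proof.* Taking $\theta=\ell(z)$ shows that $\rho(G,\Theta)=R(G,\ell)$.

For compact $S$, we also have $\inf_U\rho(G,U)=\rho(G,S)$, the infimum being over open $U\supset S$. Indeed, let $a\in\mathcal A_S(z)$ differ from $\ell(z)$. By strict convexity, each point strictly between $a$ and $\ell(z)$ beats $\ell(z)$ strictly on $S$, and hence on a neighborhood of $S$. Dominated convergence gives the claim.

We need two moment estimates. First, let $P$ be a real polynomial with $|P(z)|\le C^q(1+|z|)^q$ on $\mathbb C^d$. For standard normal $\xi$, the statistic $u(x)=\mathbb EP(x+i\xi)$ is unbiased for $P(\theta)$. Gaussian moment bounds give $\mathbb E_\theta u^2\le(C'q)^q$ on $\Theta$. By Cauchy–Schwarz,
$$\Big|\int P\,d(F-G)\Big|\le2(C'q)^{q/2}H(F,G).\tag{7}$$
On $\mathcal B_K(G)$, the right side tends to zero if $q\le(1-\epsilon)q_K$.

Second, let $\phi$ be the standard normal density and $\bar\theta$ the mean of $G$. Jensen's inequality gives $f_G\ge c\,\phi(\cdot-\bar\theta)$. Suppose that $d=1$ and that $F$ and $G$ share their first $2m$ moments. The Hermite expansion around $\bar\theta$ then gives
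$$H^2(F,G)\le\int\frac{(f_F-f_G)^2}{c\,\phi(\cdot-\bar\theta)}\le\frac4c\sum_{j>2m}\frac{(2M)^{2j}}{j!}.\tag{8}$$
This is $o(1/K)$ if $2m\ge(1+\epsilon)q_K$.

(a) The lower bound on $f_G$ makes $\chi^2(p_\theta\|f_G)$ finite. Apply Eq. (6) and Lemma 4.7(1).

(b) Only the upper bound remains. Fix an open $U\supset\operatorname{supp}G$. For finite support, Eq. (7) with $P=\prod_i|\theta-\theta^i|^2$ gives $\omega_K(\Theta\setminus U)=O(\sqrt K)$.

For general $G$, the Weierstrass theorem gives a nonconstant polynomial $P_0\ge0$ that is at most $1$ on $\operatorname{supp}G$ and at least $e$ on $\Theta\setminus U$. Apply Eq. (7) to $P_0^j$ with $j=\lfloor q_K/(2\deg P_0)\rfloor$. This gives $\omega_K(\Theta\setminus U)\le2Ke^{-j}=o(b_K)$.

(c) *Upper bound.* Let $t'>t$ and $U=\{\theta\in\Theta:|\theta|<B\cosh t'\}$. Choose $\epsilon>0$ with $(1-\epsilon)t'>t$, and let $q$ be the largest even integer below $(1-\epsilon)q_K$. Let $T_q$ be the Chebyshev polynomial. Then $P=1+T_q(\theta/B)$ is nonnegative, at most $2$ on $[-B,B]$, and at least $e^{qt'}/2$ outside $U$. By Eq. (7), $\omega_K(\Theta\setminus U)\le6Ke^{-qt'}=o(b_K)$. Apply Lemma 4.7(2) and let $t'\downarrow t$.

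*Lower bound.* Let $\theta=B\cosh s\le M$ with $0<s<t$. Negative $\theta$ is symmetric. Let $Q$ be the orthogonal polynomial of degree $m$ for the positive measure $(\theta-x)G(dx)$. Its $m$ roots are simple and lie in $(-B,B)$.

Consider the interpolatory quadrature for $G$ whose nodes are these roots and $\theta$. Division by $(\theta-x)Q(x)$ shows that it is exact up to degree $2m$. Each weight is therefore the integral of a squared Lagrange polynomial. So the quadrature is a population $F$, and
$$F(\{\theta\})=\frac{\int Q^2dG}{Q(\theta)^2}\ge\frac c{m^2}e^{-2ms}.$$
Here we used Markov's inequality $\|Q'\|\le m^2\|Q\|/B$ and Chebyshev's growth bound $|Q(\theta)|\le e^{ms}\|Q\|$, in the supremum norm on $[-B,B]$.

Take $m=\lceil(1+\epsilon)q_K/2\rceil$ with $(1+\epsilon)s<t$. By Eq. (8), $F\in\mathcal B_K(G)$ for large $K$. Thus $\omega_K(\{\theta\})/(Ke^{-tq_K})\to\infty$, and Lemma 4.7(1) applies to $(-B_t,B_t)$. □

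### A.7 Adaptation in the Case Studies

In classification the data space is finite, so $D=O(\log K)$. In mean estimation, let $m_\beta$ denote the moment with multi-index $\beta$. The Hermite expansion gives
$$\|f_F-f_{F'}\|_1^2\le\sum_\beta(m_\beta(F)-m_\beta(F'))^2/\beta!.$$
It therefore suffices to fix the moments of degree $O(\log K)$ to precision $K^{-O(1)}$. This gives $D=O(\log^{d+1}K)$.

In Theorems 5.1(b) and 5.2, $f_G$ determines $G$. For Gaussian mixtures this follows from characteristic functions. For classification, the polynomial in A.5 determines the support, and the same product with one factor omitted determines each weight.

By compactness, $H(F,G)\to0$ then forces $F\to G$ weakly. The functions $R(\cdot,\delta)$ are bounded and equicontinuous, so $\alpha_K(G)\to0$. Now apply Theorem 4.5 and the limits for $\mathcal V_K$.

### A.8 Proof of Theorem 5.3

**Lemma A.1 (Change of measure).** *Let $Y=f_{F_K}/\phi-1$. Suppose that $\int Y^2\phi=(2\beta+o(1))\log K/K$ with $\beta>0$, and that $\int|Y|^3\phi=o(\log K/K)$. Consider events determined by $K-1$ i.i.d. observations and independent auxiliary randomness. If their probability under $\phi$ is at most $K^{-\beta'+o(1)}$ with $\beta'>\beta$, then their probability under $f_{F_K}$ tends to zero.*

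*Proof.* For $s\in(0,1)$ and $y\ge-1$,
$$(1+y)^{1+s}\le1+(1+s)y+\tfrac12s(1+s)y^2+C|y|^3.$$
So the likelihood ratio has $(1+s)$-th moment at most $K^{s(1+s)\beta+o(1)}$. Hölder's inequality bounds the probability by $K^{s\beta-s\beta'/(1+s)+o(1)}$. This vanishes for small $s$. □

*Proof of the lower bound.* Fix $\beta\in(0,1/4)$ and $\epsilon\in(0,1)$. Draw the types uniformly from $\{\pm\tau\}$, where $\tau^4=4\beta\log K/K$. Then $\int Y^2\phi=\cosh\tau^2-1$ and $\int|Y|^3\phi=O(\tau^6)$, so Lemma A.1 applies.

Choose $k$ uniformly, and condition on $|Z_k-\theta_k|<(1-\epsilon)\tau$. This event has probability $(1+o(1))\sqrt{2/\pi}(1-\epsilon)\tau$. The conditional density of $Z_k$ is at most $C\phi/\tau$.

If the other observations were standard normal, efficiency and Markov's inequality would give
$$\mathbb P(|a_k|>\epsilon\tau)\le\frac C{K\epsilon^2\tau^3}=K^{-1/4+o(1)}.$$
By Lemma A.1, $|a_k|\le\epsilon\tau$ with conditional probability $1-o(1)$, and then client $k$ is harmed. Hence $N(A_K)\ge(1-\epsilon-o(1))\sqrt{2/\pi}\,K\tau$. Let $\epsilon\downarrow0$ and $\beta\uparrow1/4$.

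*Proof of the upper bound.* Fix a small $\epsilon>0$. Put $\sigma=\sqrt{\log K/K}$ and $r=K^{-1/4+\epsilon/10}$. Let $\bar Z_k$ and $1+V_k$ be the mean and unbiased sample variance of the other clients' observations. The variables $Z_k,\bar Z_k,V_k$ are independent. Client $k$ outputs $\bar Z_k$ if

- $V_k\le(1+\epsilon)\sigma$, or
- $V_k\le3\sigma$ and $|Z_k-\bar Z_k|>r$.

Otherwise it outputs $Z_k$.

We use the following bounds [2, Lemma 8.1]. Let $X$ be chi-squared with $n$ degrees of freedom and noncentrality $\xi$. Each of the events
$$X\ge n+\xi+2\sqrt{(n+2\xi)x}+2x,\qquad X\le n+\xi-2\sqrt{(n+2\xi)x}$$
has probability at most $e^{-x}$.

For identical clients, these give $\mathbb P(V_k>c\sigma)\le K^{-c^2/4+o(1)}$. The error is therefore at most
$$\frac1{K-1}+K^{-(1+\epsilon)^2/4+o(1)}\,O(r^3)+K^{-9/4+o(1)}=\frac{1+o(1)}K.$$

Now fix any $\boldsymbol\theta$, with mean $\bar\theta$ and $v=\frac1K\sum_k(\theta_k-\bar\theta)^2$. Put $e_k=|\bar Z_k-\theta_k|$, so that $\sum_k\mathbb Ee_k^2\le(1+o(1))(Kv+1)$. Harm requires $|Z_k-\theta_k|<e_k$. In the second branch it also requires $e_k>r/2$. Hence
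$$\mathbb P(k\text{ harmed})\le\sqrt{2/\pi}\;\mathbb P(V_k\le(1+\epsilon)\sigma)\,\mathbb Ee_k+2\,\mathbb Ee_k^2/r.\tag{9}$$

The variable $(K-2)(1+V_k)$ is chi-squared with noncentrality $Kv-\frac K{K-1}(\theta_k-\bar\theta)^2$. After discarding at most $\log K$ clients, this is $(1-O(1/\log K))Kv$.

If $v>6\sigma$, the lower tail bound gives $\mathbb P(V_k\le3\sigma)\le K^{-2}$. The expected number harmed is then $O(\log K)$.

If $v\le6\sigma$, the second terms in Eq. (9) sum to $O(K\sigma/r)=o(K^{3/4})$. When $v>(1+2\epsilon)\sigma$, the first terms carry a factor $K^{-\epsilon^2/4+o(1)}$ and also sum to $o(K^{3/4})$. When $v\le(1+2\epsilon)\sigma$, Cauchy–Schwarz bounds their sum by
$$(1+o(1))\sqrt{2/\pi}\;K\sqrt{(1+2\epsilon)\sigma}.$$
All estimates are uniform in $\boldsymbol\theta$. Letting $\epsilon\to0$ slowly enough completes the proof. □

### A.9 Proof of Theorem 5.4

*Proof of the lower bound.* Fix $r>\sqrt d$ and $\beta\in(0,1)$. Let $F^r$ be uniform on the sphere of radius $r$. Put $\chi(r)=\chi^2(f_{F^r}\|\phi)$, which tends to $\chi_d$ as $r\downarrow\sqrt d$. Draw the types from $(1-t)[0]+tF^r$, where $t^2\chi(r)=2\beta\log K/K$. Lemma A.1 applies.

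Choose $k$ uniformly and condition on $|\theta_k|=r$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)(r-\epsilon)^2>d$. The ratio $f_{F^r}/\phi$ has all moments under $\phi$. So if the other observations were standard normal, efficiency and Hölder's inequality would give $\mathbb P(|a_k|>\epsilon)\le K^{-1+o(1)}$. By Lemma A.1, the actual probability is $o(1)$.

By Markov's inequality, $\mathbb P_{\boldsymbol\theta}(|a_k|>\epsilon)\le\epsilon$ with conditional probability $1-o(1)$ over $(k,\boldsymbol\theta)$. In that case client $k$ has expected error above $d$. Therefore $\bar N(A_K)\ge(1-o(1))Kt$. Let $r\downarrow\sqrt d$ and $\beta\uparrow1$.

*Proof of the upper bound.* Let $y(x)=e^{-d/2}\mathbb Ee^{\langle U,x\rangle}$, with $U$ as in Section 5.3.2. This function is positive, radial and increasing in $|x|$. We have $\mathbb E_\theta y(Z)=1+\Psi(|\theta|)$, where $\Psi$ is continuous and increasing, $\Psi(0)=0$, and
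$$\Psi(\sqrt d)=\mathrm{Var}_0\,y(Z)=\chi_d.$$

Fix a small $\epsilon>0$ and put $s=(1+\epsilon)\sqrt{2\chi_d\log K/K}$. Let $\bar Z_k$ and $W_k$ be the mean and diameter of the other clients' observations. Set
$$T_k=\frac1{K-1}\sum_{j\ne k}y(Z_j-\bar Z_k)-1,\qquad\kappa_k=\frac1{100(\log K+W_k)^2}.$$
If $T_k\le s$, client $k$ *pools* and outputs $\bar Z_k$. Otherwise it outputs $(1-\kappa_k)Z_k+\kappa_k\bar Z_k$. The algorithm is translation equivariant, so we assume $\sum_j\theta_j=0$. Let $T_k^0$ be $T_k$ with $\bar Z_k$ replaced by $0$.

*Efficiency.* Suppose all types are $0$. For $|c|\le d^{-1/2}$,
$$y(x-c)\le(1+d|c|^2)y(x)-\langle c,\nabla y(x)\rangle.$$
Both $Z_j$ and $\nabla y(Z_j)$ are centered. By eighth moments, their averages have norm at most $K^{-1/3}$ except with probability $o(1/K)$. Outside that exception, $T_k>s$ implies $T_k^0>(1-o(1))s$.

With probability $1-o(1/K)$, all $|Z_j|\le3\sqrt{\log K}$, and then $y(Z_j)\le K^{o(1)}$. Bernstein's inequality for the truncated variables gives
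$$\mathbb P(T_k>s)\le K^{-(1+\epsilon)^2+o(1)}+o(1/K).$$
The error is at most $d/(K-1)+d\,\mathbb P(T_k>s)=(1+o(1))d/K$.

*A strict gain without pooling.* Let $w$ be the diameter of the types, and put $\Delta=\log K+w$. For all but at most one $k$, the other types have diameter at least $w/2$. To see this, take a pair at distance $w$ and any third type, which is at distance at least $w/2$ from one of the pair. We discard the exceptional client.

Let $\Omega$ be the event that $|Z_j-\theta_j|\le\Delta/8$ for all $j\ne k$. For large $K$, $\mathbb P(\Omega^c)\le e^{-c\Delta^2}$. Put $e_k=|\bar Z_k-\theta_k|$. On $\Omega$, we have $\Delta/4\le\log K+W_k\le2\Delta$ and $e_k\le2\Delta$.

Given the other clients' data, let $X_k$ be client $k$'s conditional error minus $d$. If the client pools, $X_k=e_k^2-d$. If it does not, then on $\Omega$,
$$X_k=-2\kappa_kd+\kappa_k^2(d+e_k^2)\le-\kappa_kd\le-\frac1{400\Delta^2}.$$
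In both branches $X_k\le e_k^2$, and $\mathbb Ee_k^4\le C\Delta^4$. By Cauchy–Schwarz, $\mathbb EX_k<0$ whenever $X_k\le-1/(400\Delta^2)$ outside an event of probability $o(\Delta^{-8})$. We verify this condition in three cases.

*Case 1: $w>20\log K$.* On $\Omega$, $W_k\ge4\log K$. So some $j\ne k$ has $|Z_j-\bar Z_k|\ge2\log K$. Since $y(x)\ge ce^{3|x|/4}$, we get $1+T_k\ge c\sqrt K$, and the client does not pool.

In the remaining cases $w\le20\log K$, so events of probability $K^{-c}$ are negligible. Outside such an event, $\sqrt d\,|\bar Z_k|\le\epsilon s$. Put $r=(1-\epsilon)\sqrt d$ and $N_*=\lceil(1+3\epsilon)Ks/\Psi(r)\rceil$.

*Case 2: more than $N_*$ types have norm above $r$.* Then $T_k^0$ stochastically dominates its value when $N_*$ of the other types have norm $r$ and the rest are zero. In that configuration its mean is at least $(1+3\epsilon)s$, and the $y(Z_j)$ have bounded second moments.

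Independent nonnegative variables $Y_j$ satisfy $\mathbb P(\sum_j(Y_j-\mathbb EY_j)\le-x)\le\exp(-x^2/(2\sum_j\mathbb EY_j^2))$. Hence $T_k^0>(1+2\epsilon)s$ except with probability $K^{-c}$. Then
$$1+T_k\ge e^{-\sqrt d|\bar Z_k|}(1+T_k^0)>1+s,$$
and again the client does not pool.

*Case 3: at most $N_*$ types have norm above $r$.* Discard those clients. For each remaining client, pooling gives $X_k\le(r+o(1))^2-d\le-c$. So both branches satisfy the required bound.

Thus all but $N_*+1$ clients strictly gain, uniformly in $\boldsymbol\theta$ for large $K$. Letting $\epsilon\to0$ slowly enough gives $N_*=(1+o(1))\sqrt{2K\log K/\chi_d}$. □
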